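# A Short Convergence Proof for the Variable Metric Semi-Proximal ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu and Yamashita showed that the variable metric semi-proximal alternating direction method of multipliers (ADMM) with unit dual step converges to a KKT point of a two-block convex problem. The objective functions are closed proper convex, a KKT point exists, the positive semidefinite proximal matrices have summable relative growth, and the subproblems are uniformly strongly convex. We give a short self-contained proof under the same assumptions. One inequality, applied once to each subproblem, yields both the descent of a merit function and a bound on the iterates. Taking limits along the staggered triples $(x^{k+1},y^k,\lambda^k)$ then makes the usual estimate of $B(y^{k+1}-y^k)$ unnecessary. The same proof allows both proximal matrices to vary.

**Keywords:** alternating direction method of multipliers, variable metric, semi-proximal term, global convergence, convex optimization.

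## 1 Introduction

We are concerned with the two-block problem

$$
\begin{aligned}
\text{minimize}\quad & f(x)+g(y)\\
\text{subject to}\quad & Ax+By=b,\quad x\in\mathbb R^{n_1},\ y\in\mathbb R^{n_2}.
\end{aligned}\tag{1.1}
$$

Here $f$ and $g$ are closed proper convex functions with values in $\mathbb R\cup\{\infty\}$, and $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$, $b\in\mathbb R^m$. For $\beta>0$, its augmented Lagrangian is

$$
\mathcal L_\beta(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax+By-b\rangle+\frac\beta2\|Ax+By-b\|^2. \tag{1.2}
$$

The ADMM of Gabay and Mercier [7] and Glowinski and Marrocco [8] minimizes $\mathcal L_\beta$ in $x$, then in $y$, and then updates $\lambda$. Eckstein [4] and He et al. [12] added positive definite proximal terms to the subproblems, and Fazel et al. [5] showed that semidefinite ones suffice. Letting these terms depend on the iteration gives the variable metric semi-proximal ADMM (VMSP-ADMM):

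$$
\begin{aligned}
x^{k+1}&=\arg\min_x\ \mathcal L_\beta(x,y^k,\lambda^k)+\tfrac12\|x-x^k\|_{T_k}^2,\\
y^{k+1}&=\arg\min_y\ \mathcal L_\beta(x^{k+1},y,\lambda^k)+\tfrac12\|y-y^k\|_{S_k}^2,\\
\lambda^{k+1}&=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b).
\end{aligned}\tag{1.3}
$$

The matrices $T_k,S_k$ are symmetric positive semidefinite, $\|z\|_D^2=z^\top Dz$, and constant terms are dropped in each subproblem. Gonçalves et al. [9] studied convergence rates of such schemes. Gu and Yamashita [10, Theorem 3.6] proved convergence of the iterates for constant $S_k$, when a KKT point exists and Condition 2.1 below holds. They used this result to analyze proximal matrices built by the BFGS update; see also [11].

The convergence proofs we know for semidefinite proximal terms follow two routes.

The first route [3, 5, 10, 11] shows that the KKT residual at $(x^k,y^k,\lambda^k)$ vanishes. This requires $B(y^{k+1}-y^k)\to0$, which is obtained from an additional monotonicity inequality between two consecutive $y$-iterates. The merit function must then carry a memory term $\|y^k-y^{k-1}\|_S^2$. A descent inequality without this term is also known: see He and Yuan [13], and Chen et al. [3, Proposition 4.1, (20)] for constant matrices. It does not directly control $B(y^{k+1}-y^k)$, and for the unit dual step [3] returns to the inequality with memory. Banert et al. [1, Theorem 15] use the inequality without memory for nonincreasing metrics and $B=-I$ in Hilbert spaces, and assume there that one proximal term is uniformly positive definite.

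The second route starts the cycle with the $y$-step, as Xiao et al. [19] do. For constant matrices, Sun et al. [18] identify the reordered scheme with the degenerate proximal point method of Bredies et al. [2]. One then establishes a separate Lipschitz estimate for a preconditioned resolvent and invokes the convergence theorem of that method. Variable metric versions of this theory are due to Lorenz et al. [15], who assume uniformly Lipschitz resolvents, and to Li et al. [14], who assume a common kernel and two-sided bounds on the change of metric.

We take the merit function without memory from the first line of work and the staggered triple $(x^{k+1},y^k,\lambda^k)$ from the second. Neither ingredient is new, but together they make the remaining machinery of both routes unnecessary. Our contributions are the following.

1. We prove [10, Theorem 3.6] at full strength, using monotonicity once per block and only against a KKT point. The proof needs no monotonicity inequality between consecutive iterates, no memory term, no proximal point reformulation or resolvent estimate, and no Opial-type lemma.
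2. We allow $S_k$ to vary under the same one-sided condition as $T_k$, at no extra cost.

Section 2 contains the proof and its application to the BFGS-based algorithms of [10]. Section 3 concludes the paper.

## 2 Convergence of VMSP-ADMM

### 2.1 Preliminaries

Let $\Omega^*$ denote the set of triples $w^*=(x^*,y^*,\lambda^*)$ that satisfy the KKT conditions

$$
A^\top\lambda^*\in\partial f(x^*),\qquad B^\top\lambda^*\in\partial g(y^*),\qquad Ax^*+By^*=b. \tag{2.1}
$$

**Assumption 2.1.** $\Omega^*\neq\emptyset$.

As in [10], for $h\in\{f,g\}$ we fix a matrix $\Sigma_h\succeq0$, possibly zero, such that

$$
\langle s-s',z-z'\rangle\ge\|z-z'\|_{\Sigma_h}^2\qquad\text{whenever } s\in\partial h(z),\ s'\in\partial h(z'). \tag{2.2}
$$

We also use that the graph of $\partial h$ is closed [16, Theorem 24.4]. Indeed, if $s^j\in\partial h(z^j)$ and $(z^j,s^j)\to(\bar z,\bar s)$, then lower semicontinuity lets us pass to the limit in $h(z)\ge h(z^j)+\langle s^j,z-z^j\rangle$, so $\bar s\in\partial h(\bar z)$.

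Replacing $(A,B,b,\lambda)$ by $(\sqrt\beta A,\sqrt\beta B,\sqrt\beta\,b,\lambda/\sqrt\beta)$ preserves (2.1) and turns (1.3) into the same scheme with penalty parameter $1$. **We therefore take $\beta=1$ in the lemmas and proofs.** Put

$$
w^k=(x^k,y^k,\lambda^k),\qquad r^k=Ax^{k+1}+By^k-b.
$$

The optimality conditions of the two subproblems are

$$
A^\top(\lambda^k-r^k)-T_k(x^{k+1}-x^k)\in\partial f(x^{k+1}), \tag{2.3}
$$

$$
B^\top\lambda^{k+1}-S_k(y^{k+1}-y^k)\in\partial g(y^{k+1}). \tag{2.4}
$$

### 2.2 Global convergence of VMSP-ADMM

Our first lemma covers both subproblems. It is the firm nonexpansiveness of a proximal step (cf. [17]), written with seminorms.

**Lemma 2.2.** *Let $h$ satisfy (2.2), let $K$ be a matrix, and let $D\succeq0$. If*

$$
K^\top\lambda^*\in\partial h(z^*)\quad\text{and}\quad K^\top(\lambda^*+q)-D(z^+-z)\in\partial h(z^+),
$$

*then*

$$
\|z^+-z^*\|_{D+\Sigma_h+K^\top K}^2+\|z^+-z\|_D^2+\|q\|^2\le\|z-z^*\|_D^2+\|q+K(z^+-z^*)\|^2 .
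$$

*Proof.* With $e=z^+-z^*$ and $d=z^+-z$, the right-hand side equals

$$
\|e-d\|_D^2+\|q+Ke\|^2=\|e\|_{D+K^\top K}^2+\|d\|_D^2+\|q\|^2+2\langle K^\top q-Dd,\,e\rangle .
$$

By (2.2), the last inner product is at least $\|e\|_{\Sigma_h}^2$. $\square$

We measure the error and the progress of one iteration by

$$
G_k=\operatorname{diag}\big(T_k,\ S_k+\Sigma_g+B^\top B,\ I\big),\qquad
R_k=\|x^{k+1}-x^k\|_{T_k}^2+\|y^{k+1}-y^k\|_{S_k}^2+\|r^k\|^2 .
$$

**Lemma 2.3.** *Let $\{w^k\}$ be generated by (1.3). For every $w^*\in\Omega^*$ and $k\ge0$,*

$$
\|w^{k+1}-w^*\|_{G_k}^2+R_k\le\|w^k-w^*\|_{G_k}^2, \tag{2.5}
$$

$$
\|x^{k+1}-x^*\|_{T_k+\Sigma_f+A^\top A}^2\le2\|w^k-w^*\|_{G_k}^2. \tag{2.6}
$$

*Proof.* Set $a=A(x^{k+1}-x^*)$, $c=B(y^k-y^*)$ and $\ell=\lambda^k-\lambda^*$. Since $Ax^*+By^*=b$, we have $r^k=a+c$ and $\lambda^{k+1}-\lambda^*+B(y^{k+1}-y^*)=\ell-a$. Apply Lemma 2.2 to (2.3) with $q=\ell-a-c$, and to (2.4) with $q=\lambda^{k+1}-\lambda^*$:

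$$
\|x^{k+1}-x^*\|_{T_k+\Sigma_f+A^\top A}^2+\|x^{k+1}-x^k\|_{T_k}^2+\|\ell-a-c\|^2\le\|x^k-x^*\|_{T_k}^2+\|\ell-c\|^2,
$$

$$
\|y^{k+1}-y^*\|_{S_k+\Sigma_g+B^\top B}^2+\|y^{k+1}-y^k\|_{S_k}^2+\|\lambda^{k+1}-\lambda^*\|^2\le\|y^k-y^*\|_{S_k}^2+\|\ell-a\|^2 .
$$

The first inequality gives (2.6), because $\|\ell-c\|^2\le2\|\ell\|^2+2\|c\|^2$. Now add the two inequalities and substitute Fréchet's identity [6], which is checked by expanding the squares:

$$
\|\ell-c\|^2+\|\ell-a\|^2=\|\ell\|^2+\|c\|^2-\|a+c\|^2+\|a\|^2+\|\ell-a-c\|^2 .
$$

Its last two terms also occur on the left of the sum, and cancel. Dropping $\|x^{k+1}-x^*\|_{\Sigma_f}^2$, we obtain

$$
\|w^{k+1}-w^*\|_{G_k}^2+R_k\le\|x^k-x^*\|_{T_k}^2+\|y^k-y^*\|_{S_k}^2+\|c\|^2+\|\ell\|^2\le\|w^k-w^*\|_{G_k}^2.\qquad\square
$$

It remains to restrict how the proximal matrices change.

**Condition 2.1.** There are matrices $T,S\succeq0$ and numbers $\gamma_k\ge0$ such that

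1. $T\preceq T_{k+1}\preceq(1+\gamma_k)T_k$ and $S\preceq S_{k+1}\preceq(1+\gamma_k)S_k$ for all $k\ge0$;
2. $P:=T+\Sigma_f+\beta A^\top A$ and $Q:=S+\Sigma_g+\beta B^\top B$ are positive definite;
3. $\sum_{k=0}^\infty\gamma_k<\infty$.

For $S_k\equiv S$, this is Condition 3.1 together with Assumption 3.2 of [10]. The next theorem therefore contains [10, Theorem 3.6].

**Theorem 2.4.** *Let $f$ and $g$ be closed proper convex functions, and suppose that Assumption 2.1 and Condition 2.1 hold. Then every sequence $\{w^k\}$ generated by (1.3) converges to a point of $\Omega^*$.*

*Proof.* Let $\pi_k=\prod_{j<k}(1+\gamma_j)$, so that $1\le\pi_k\le C:=\exp(\sum_j\gamma_j)$. The sequences $\{T_k\}$ and $\{S_k\}$ are bounded, since $T_k\preceq CT_0$ and $S_k\preceq CS_0$. For $w^*\in\Omega^*$, put

$$
V_k(w^*)=\|w^k-w^*\|_{G_k}^2/\pi_k,\qquad v^k=(x^{k+1},y^k,\lambda^k),\qquad H=\operatorname{diag}(P,Q,I)\succ0 .
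$$

Inequality (2.5) and $G_{k+1}\preceq(1+\gamma_k)G_k$ give

$$
V_{k+1}(w^*)+R_k/C\le V_k(w^*). \tag{2.7}
$$

For $k\ge1$ we have $T_k\succeq T$ and $S_k\succeq S$, so (2.6) and the definition of $G_k$ give

$$
\|v^k-w^*\|_H^2\le3C\,V_k(w^*). \tag{2.8}
$$

*A cluster point of $\{v^k\}$ is a KKT point.* Fix any $w^*\in\Omega^*$. By (2.7), $\{V_k(w^*)\}$ is bounded and $R_k\to0$. By (2.8), some subsequence $\{v^{k_j}\}$ converges to a point $\bar w=(\bar x,\bar y,\bar\lambda)$. Since $\|Dz\|^2\le\|D\|\,\|z\|_D^2$ for $D\succeq0$, it follows from $R_k\to0$ that

$$
r^k\to0,\qquad T_k(x^{k+1}-x^k)\to0,\qquad S_{k-1}(y^k-y^{k-1})\to0 .
$$

Apart from these vanishing terms, (2.3) at index $k$, (2.4) at index $k-1$, and the definition of $r^k$ are exactly the KKT conditions (2.1) for $v^k$. Letting $k=k_j\to\infty$ and using the closed graphs of $\partial f$ and $\partial g$, we get $\bar w\in\Omega^*$.

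*The whole sequence converges.* We may now use $w^*=\bar w$ in (2.7) and (2.8). Along $k=k_j$ we have $(y^k,\lambda^k)\to(\bar y,\bar\lambda)$ and

$$
\|x^k-\bar x\|_{T_k}\le\sqrt{R_k}+\|x^{k+1}-\bar x\|_{T_k}\to0,
$$

so $V_{k_j}(\bar w)\to0$. By (2.7), $V_k(\bar w)$ is nonincreasing and hence tends to $0$. Then (2.8) yields $v^k\to\bar w$. Thus $x^k\to\bar x$, $y^k\to\bar y$ and $\lambda^k\to\bar\lambda$. $\square$

**Remark 2.5.** The term $B(y^{k+1}-y^k)$ enters the earlier residual estimates because $x^{k+1}$ is computed from $(y^k,\lambda^k)$ but is tested together with $(y^{k+1},\lambda^{k+1})$. Testing it together with $(y^k,\lambda^k)$ leaves only the residuals in $R_k$, which (2.5) already controls.

**Remark 2.6.** Closedness of $f$ and $g$ is not listed in the problem statement of [10], but is invoked in its Section 3.1. It cannot be omitted. Let

$$
f(x)=\tfrac12\max\{x_1,0\}^2+\tfrac12x_2^2\quad\text{on the convex set }\{x_2>0\}\cup\{x_2=0,\ x_1\le-1\}\subset\mathbb R^2,
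$$

and let $f=\infty$ elsewhere. Take $n_2=m=1$, $g=0$, $A=0$, $B=1$, $b=0$, $T_k=I$ and $S_k=0$. Condition 2.1 holds and $((-1,0),0,0)\in\Omega^*$. However, $x^0=(1,1)$ gives $x^k=2^{-k}(1,1)$, whose limit is outside the domain of $f$.

### 2.3 Global convergence of the BFGS-based algorithms

Algorithms 1 and 2 of [10] treat, respectively,

$$
\min_x\ \sum_{i=1}^Nf_i(A_ix)\qquad\text{and}\qquad\min_{x_1,\dots,x_N}\Big\{\sum_{i=1}^Nf_i(x_i)\ :\ \sum_{i=1}^NA_ix_i=b\Big\}.
$$

Introducing $y_i=A_ix$ in the first problem and $y_i=x_i$ in the second gives (1.1) with $f=0$, $g(y)=\sum_if_i(y_i)$, and $B$ of full column rank. The two penalty parameters $\beta_1,\beta_2$ of Algorithm 2 are absorbed by scaling the two groups of constraints, as in Subsection 2.1. Both algorithms use $S_k\equiv S\succeq0$ and the step

$$
x^{k+1}=x^k-W_k^{-1}\nabla_x\mathcal L_\beta(x^k,y^k,\lambda^k),
$$

where $W_k\succ0$ is produced by the BFGS or limited memory BFGS update. This is the $x$-step of (1.3) with $T_k=W_k-\beta A^\top A$. We thus recover Theorems 3.7 and 3.8 of [10].

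**Corollary 2.7.** *Suppose that each $f_i$ is closed proper convex and that the reformulated problem has a KKT point. If $T_k=W_k-\beta A^\top A$ meets the requirements on $\{T_k\}$ in Condition 2.1 from some index on, then the iterates of either algorithm converge to a KKT point. In particular, this holds if $W_k$ is eventually equal to a fixed positive definite matrix $W\succeq\beta A^\top A$.*

*Proof.* Since $B$ has full column rank, $Q\succ0$. Apply Theorem 2.4 starting from the given index. For the last assertion, take $T=W-\beta A^\top A$, $\Sigma_f=0$ and $\gamma_k=0$, so that $P=W\succ0$. $\square$

## 3 Conclusions

We have reproved the convergence theorem of Gu and Yamashita for VMSP-ADMM, for closed proper convex functions under Assumption 2.1 and Condition 2.1, and allowed both proximal matrices to vary. The argument consists of one inequality applied to each block, an identity for three vectors, and one passage to the limit along the staggered iterates. As in [10], the dual step is one. We make no claim that BFGS updates continued indefinitely satisfy Condition 2.1.
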